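# Universal approximation by Bregman projections onto half-spaces for non-quadratic admissible kernels in infinite-dimensional reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study successive Bregman projections when the constraints are not assumed to have a common point. The kernel is *admissible*: it is strongly coercive, and it is bounded, uniformly Fréchet differentiable and totally convex on bounded subsets of a reflexive Banach space. We prove that if the space is infinite dimensional and the kernel is not quadratic, then every continuous mapping from a compact subset into the space is a uniform limit of finite products of Bregman projections onto half-spaces. Both conditions are necessary. Under the same hypotheses we give two applications. No norm-continuous metric makes all these projections nonexpansive. Moreover, without its consistency assumption, an inertial Halpern-type Tseng method with suitable periodic weights and small parameters can imitate any continuous dynamics on a compact convex set.

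## 1 Introduction

Let $\mathcal X$ be a real reflexive Banach space and let $C_1,\dots,C_m$ be nonempty closed convex subsets of $\mathcal X$. The convex feasibility problem asks for a point of $\bigcap_iC_i$. In 1967, Bregman [8] proposed to solve it by iterating the product

$$\Pi_{C_m}\cdots\Pi_{C_2}\Pi_{C_1},\tag{1}$$

where $\Pi_C$ is the projection onto $C$ for the distance generated by a convex kernel $g$. For $g=\frac12\|\cdot\|^2$ one obtains the generalized projection of Alber [1]. Bregman projections are the model examples of relatively nonexpansive mappings and of Bregman resolvents (see [9, 23]).

Recently, Ogwo et al. [21] considered the more general problem of finding

$$x\in\Gamma=\bigcap_{i=1}^mF(T_i)\cap\bigcap_{i=1}^m(N_i+M_i)^{-1}0,\tag{2}$$

where the $T_i$ are relatively nonexpansive, the $N_i$ are monotone and Lipschitz, and the $M_i$ are maximal monotone. They proposed an inertial Halpern-type Tseng method and stated its strong convergence when $\Gamma\ne\emptyset$. As is usual in Banach spaces, their estimates compare each iterate with a point of $\Gamma$. This hypothesis is hard to verify and is easily destroyed by errors in the data. In fact it fails for their own test problem in $\ell_3$ (see Example 6.1). It is therefore natural to ask how much of the theory survives without it.

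In Hilbert spaces a great deal survives, because projections are nonexpansive. Cheney and Goldstein [12] proved convergence for two sets, one of which is compact. Gubin et al. [14] proved that the iterates of (1) converge weakly if one set is bounded. Combettes [13] showed that, again with one bounded set, parallel projections and their anchored version converge to least-squares solutions. See also [2, 5] and the survey [11].

For Bregman distances, positive results are known for specially designed schemes. These include the simultaneous method of Byrne and Censor [10] and the alternation of left and right projections of Bauschke et al. [4], both for jointly convex distances. A stochastic block method is studied in [25]. On the negative side, Phelps [22] showed that in dimension at least three, *metric* projections are nonexpansive in the given norm only in inner product spaces. None of these results excludes a different metric, or a weaker stability property, shared by all Bregman projections.

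We show that no such property exists, in the following sense. Let $g$ be an admissible kernel on an infinite-dimensional reflexive space. Then exactly one of two cases occurs (Theorem 4.10).

* The kernel is quadratic, and all products (1) are nonexpansive for an equivalent Hilbert norm.
* Products (1) with half-spaces $C_i$ approximate **every** continuous mapping, uniformly on any given compact set.

The second case includes Alber's projection in every infinite-dimensional uniformly convex and uniformly smooth space that is not a Hilbert space. It also includes arbitrarily small non-quadratic admissible perturbations of the Hilbert kernel. We need neither second derivatives, strong convexity, nor weak continuity of $\nabla g$. To our knowledge, the closure of these products has not been determined before for any non-quadratic kernel in infinite dimensions.

Three ideas come from earlier work. Projection onto slowly rotating subspaces is a classical Hilbert space device, used for instance in [15, 18]. Enlarging a family of vector fields by sums, limits and conjugations is standard in control theory [16], and is applied to neural networks in [19]. Spare coordinates serve as registers in [17]. In those approximation theorems, affine mappings and a nonlinearity are given in advance. Here both must be extracted from an arbitrary kernel.

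Section 2 collects the facts we use, and Section 3 describes the method and the notation. The approximation theorem is proved in Section 4 and applied to problem (2) in Section 5. Examples are given in Section 6, and Section 7 concludes.

## 2 Preliminaries

We write $s_+=\max\{s,0\}$, and $g^*$ for the Fenchel conjugate of $g$. The Bregman distance is

$$P_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle .$$

**Definition 2.1** A convex function $g:\mathcal X\to\mathbb R$ is an *admissible kernel* if

(i) $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$;

(ii) $g$ is bounded and uniformly Fréchet differentiable on bounded sets;

(iii) $g$ is totally convex on bounded sets, that is, $P_g(x_k,y_k)\to0$ implies $\|x_k-y_k\|\to0$ for bounded sequences.

It is *quadratic* if it is the sum of a quadratic form and an affine function.

**Lemma 2.2** (see [3, 9, 24]) *Let $g$ be admissible and let $C$ be nonempty, closed and convex.*

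*(i) The function $g^*$ is finite, strictly convex and strongly coercive. The mapping $\nabla g:\mathcal X\to\mathcal X^*$ is a bijection with inverse $\nabla g^*$. Both gradients are bounded and uniformly continuous on bounded sets.*

*(ii) The unique minimizer $\Pi_Cx$ of $P_g(\cdot,x)$ over $C$ is the point $z\in C$ satisfying $\langle\nabla g(x)-\nabla g(z),y-z\rangle\le0$ for all $y\in C$. Moreover,*

$$P_g(y,\Pi_Cx)+P_g(\Pi_Cx,x)\le P_g(y,x),\qquad y\in C,\tag{3}$$

*with equality if $C$ is a subspace.*

By (3), $\Pi_C$ is bounded on bounded sets. Part (ii) also gives

$$P_g(\Pi_Cx,\Pi_Cy)\le\langle\nabla g(x)-\nabla g(y),\Pi_Cx-\Pi_Cy\rangle,$$

so $\Pi_C$ is uniformly continuous on bounded sets.

For $\xi,a\in\mathcal X^*$ with $a\ne0$, the function $s\mapsto\langle a,\nabla g^*(\xi+sa)\rangle$ is an increasing homeomorphism of $\mathbb R$. Let $t(\xi,a,b)$ be the point at which it equals $b$. By strict monotonicity, this *step length* is jointly continuous. In the variable $\xi=\nabla g(x)$, the projections onto $\{\langle a,\cdot\rangle=b\}$ and $\{\langle a,\cdot\rangle\ge b\}$ are respectively

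$$\xi\mapsto\xi+t(\xi,a,b)\,a,\qquad \xi\mapsto\xi+t(\xi,a,b)_+\,a.\tag{4}$$

In particular, projection onto a hyperplane is a product of two projections onto half-spaces.

**Lemma 2.3** *Let $Y$ be a finite-dimensional real vector space.*

*(i) (Stone–Weierstrass) Let $\mathcal F$ be a linear subspace of $C(Y)$. Suppose that $q\in C(Y)$ takes equal values at any two points not separated by $\mathcal F$. Then $q$ is a locally uniform limit of linear combinations of the functions $e^\psi$, $\psi\in\mathcal F$.*

*(ii) [6] If $\dim Y\ge2$, a bijection of $Y$ that maps lines onto lines is affine.*

*(iii) [7] A closed subgroup of $Y$ has the form $\mathbb R^p\times\mathbb Z^q\times\{0\}$ in a suitable basis. Thus it is countable if it contains no line. If it is proper, it lies in $\lambda^{-1}(\mathbb Z)$ for some nonzero linear functional $\lambda$.*

## 3 Proposed method

The following assumption is in force from now on.

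**Assumption 3.1** The space $\mathcal X\neq\{0\}$ is reflexive and $g$ is an admissible kernel. We normalize $g(0)=0$ and $\nabla g(0)=0$, which does not change $P_g$.

We put $\rho(x)=P_g(0,x)=g^*(\nabla g(x))$. The sublevel sets of $\rho$ are bounded.

**Algorithm 3.2** Sweep through finitely many half-spaces

**Initialization:** Choose half-spaces $H_i=\{\langle a_i,\cdot\rangle\ge b_i\}$, $i=1,\dots,m$. Given $x\in\mathcal X$, set $\xi_0=\nabla g(x)$.

**Step 1:** For $i=1,\dots,m$, compute $\xi_i=\xi_{i-1}+t(\xi_{i-1},a_i,b_i)_+\,a_i$.

**Step 2:** Return $Sx=\nabla g^*(\xi_m)$.

We call $S=\Pi_{H_m}\cdots\Pi_{H_1}$ a *sweep*.

**Definition 3.3** A continuous mapping from a subset of $\mathcal X$ into $\mathcal X$ is *attainable* if, on every compact subset of its domain, it is a uniform limit of sweeps.

**Remark 3.4** Uniform limits of attainable mappings are attainable, and so are compositions. Indeed, to approximate $Q_2Q_1$ on a compact set $K$, first choose a sweep $S_2$ close to $Q_2$ on $Q_1(K)$. By continuity of $S_2$ and compactness of $Q_1(K)$, the sweep $S_2S_1$ is close to $Q_2Q_1$ as soon as $S_1$ is close enough to $Q_1$.

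**Coordinates.** Let $E\subset\mathcal X$ be a finite-dimensional subspace and let $f_E=(g|_E)^*$. The *coordinate* of $x\in E$ is $\theta=\nabla g(x)|_E\in E^*$. This defines a homeomorphism $E\to E^*$ with inverse $\nabla f_E$, and $f_E(\theta)=\rho(x)$. We use it to write mappings between such subspaces in coordinates, and $|\cdot|$ denotes any norm on $E^*$.

For every $x\in\mathcal X$, the coordinate of $\Pi_Ex$ is $\nabla g(x)|_E$. If $C\subset E$, then $\Pi_C|_E$ is the projection for the kernel $g|_E$. Hence (4) holds within $E$, with a step length $t_E$.

If $E'=\ker a$ is a hyperplane of $E$, where $a\in E^*\setminus\{0\}$, we write

$$\pi:E^*\to E'^*,\qquad\sigma:E'^*\to E^*$$

for $\Pi_{E'}|_E$ and for the inclusion $E'\subset E$ in coordinates. Thus $\pi$ is the linear restriction mapping, $\ker\pi=\mathbb Ra$, $\pi\sigma=I$ and $\sigma(0)=0$. The mapping $\sigma$ is continuous but in general nonlinear.

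**Definition 3.5** A function $\psi\in C(E^*)$ is a *speed* on $E$ if the following holds for every $v\in E^*$, every compact $K\subset E^*$ and every $\varepsilon>0$. For all sufficiently small $\delta>0$, there is an attainable $Q:K\to E^*$ with

$$|Q\theta-\theta-\delta\psi(\theta)v|\le\varepsilon\delta,\qquad\theta\in K.$$

The set of speeds is denoted by $\mathcal A(E)$.

**Remark 3.6** The plan is to pass to a hyperplane three times. The first passage yields the constant speeds and, if $g$ is not quadratic, one nonconstant speed. The next two make every continuous function a speed.

## 4 Convergence analysis

**Lemma 4.1** *Let $E$ be a finite-dimensional subspace, $w\in E^*\setminus\{0\}$ and $b\in\mathbb R$.*

*(i) $\Pi_E$ is attainable.*

*(ii) If $E\ne\mathcal X$, there are continuous functions $r_\mu:E^*\to[0,\infty)$, $\mu>0$, such that $\theta\mapsto\theta+r_\mu(\theta)w$ is attainable. They are positive exactly where $\langle w,\nabla f_E(\theta)\rangle<b$, and they tend to $0$ locally uniformly as $\mu\to0$.*

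*(iii) The projections of $E$ onto its half-spaces and affine hyperplanes are attainable.*

*Proof* We may assume that $E\ne\mathcal X$.

(i) Let $K\subset\mathcal X$ be compact and $\varepsilon>0$. The functionals $\nabla g(\Pi_Ex)-\nabla g(x)$, $x\in K$, form a compact subset of $E^\perp$. Hence there is a nonzero finite-dimensional subspace $W\subset E^\perp$ such that

$$\min_{a\in W}g^*(\nabla g(x)+a)<\rho(\Pi_Ex)+\varepsilon,\qquad x\in K.\tag{5}$$

Let $a_1,\dots,a_l$ be a basis of $W$, and let $T$ be the product of the projections onto the hyperplanes $\ker a_i$. By (3), each factor strictly decreases $\rho$ at every point that it moves.

The points $\nabla g(T^kx)$ lie in a compact subset of $\nabla g(x)+W$. A cluster point $\bar x$ of $\{T^kx\}$ satisfies $\rho(T\bar x)=\rho(\bar x)$, so it lies in every $\ker a_i$. Therefore $\rho(T^kx)$ decreases to the minimum in (5).

The open sets $\{x:\rho(T^kx)<\rho(\Pi_Ex)+\varepsilon\}$ increase with $k$ and cover $K$, so one of them contains $K$. Since $\Pi_ET^k=\Pi_E$, equality in (3) gives $P_g(\Pi_Ex,T^kx)<\varepsilon$ on $K$ for this $k$. All these points lie in a bounded set independent of $\varepsilon$, and Definition 2.1(iii) proves (i).

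(ii) Extend $w$ to $\mathcal X$ and choose $a\in E^\perp\setminus\{0\}$. The half-space $H_\mu=\{\langle a+\mu w,\cdot\rangle\ge\mu b\}$ meets $E$ in $\{\langle w,\cdot\rangle\ge b\}$. If $x\in E$ has coordinate $\theta$, then $\Pi_E\Pi_{H_\mu}x$ has coordinate $\theta+r_\mu(\theta)w$, where

$$r_\mu(\theta)=\mu\,t(\nabla g(x),a+\mu w,\mu b)_+ .$$

These functions have the stated properties.

(iii) Put $d(\theta)=t_E(\theta,w,b)_+$. For compact $K\subset E^*$, let

$$\widetilde K=\{\theta+sw:\theta\in K,\ 0\le s\le d(\theta)\}.$$

Given $\beta>0$, choose $\mu$ so that $r_\mu\le\beta$ on $\widetilde K$. On the compact set $\widetilde K\cap\{d\ge\beta\}$, the function $r_\mu$ has a positive lower bound.

Now iterate the mapping in (ii). Each orbit advances along its segment and stops once it reaches or passes the end, which it passes by at most $\beta|w|$. After a number of iterations independent of $\theta\in K$, it is within $\beta|w|$ of $\theta+d(\theta)w$. This proves the claim for half-spaces, and hence for hyperplanes. □

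**Lemma 4.2** *If $E$ and $E'$ are subspaces of the same finite dimension, there is an attainable homeomorphism of $E$ onto $E'$.*

*Proof* By exchanging basis vectors one at a time, we may assume that $E=L\oplus\mathbb Ru$ and $E'=L\oplus\mathbb Ru'$, where $L=E\cap E'$. Put $Z=E+E'$. Let $a_0,a_1\in Z^*$ vanish on $L$ and satisfy

$$\langle a_0,u\rangle=\langle a_1,u'\rangle=0,\qquad\langle a_0,u'\rangle=1,\qquad\langle a_1,u\rangle=-1.$$

For $s\in[0,1]$, let $a_s=(1-s)a_0+sa_1$ and $Z_s=\ker a_s=L\oplus\mathbb R((1-s)u+su')$. On the closed set $U=\bigcup_sZ_s$, define

$$e(x)=\operatorname{sign}\langle a_0-a_1,x\rangle\,P_g(\Pi_Lx,x),\qquad h(x)=(\Pi_Lx,e(x)).$$

In $U$, the functional $a_0-a_1$ vanishes only on $L$, so $h$ is continuous.

In the coordinates of $Z_s$, the fibres of $\Pi_L$ are lines parallel to $(a_0-a_1)|_{Z_s}$. Along each line, $f_{Z_s}$ is strictly convex and coercive, has derivative $\langle a_0-a_1,x\rangle$, and exceeds its minimum by $P_g(\Pi_Lx,x)$. Thus $h_s=h|_{Z_s}$ is a continuous bijection onto $L\times\mathbb R$. By invariance of domain, it is a homeomorphism. We show that $h_1^{-1}h_0$ is attainable.

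Let $x_0$ range over a compact subset of $E$, and put $x_j=\Pi_{Z_{j/k}}x_{j-1}$ for $j=1,\dots,k$. Since $\rho$ does not increase, these points stay in a fixed compact subset of $U$. Their coordinates in $Z^*$ satisfy $\theta_j=\theta_{j-1}+t_ja_{j/k}$. As $x_{j-1}\in Z_{(j-1)/k}$, uniform continuity of the step length gives $\max_j|t_j|\to0$ as $k\to\infty$, uniformly in $x_0$.

The point $\Pi_Lx_j$ does not depend on $j$. Equality in (3) gives, for a constant $c$,

$$\begin{aligned}0\le|e(x_{j-1})|-|e(x_j)|&=P_g(x_j,x_{j-1})\le\langle\theta_j-\theta_{j-1},x_j-x_{j-1}\rangle\\&=-t_j\langle a_{j/k}-a_{(j-1)/k},x_{j-1}\rangle\le c|t_j|/k.\end{aligned}$$

Hence the total decrease of $|e|$ tends to $0$. Consecutive values of $e$ also differ by $o(1)$, so a change of sign is possible only if all the values are $o(1)$. In either case, $h(x_k)-h(x_0)\to0$ uniformly. Therefore $x_k\to h_1^{-1}h_0(x_0)$ uniformly, and Lemma 4.1(i) completes the proof. □

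**Lemma 4.3** *Let $E$ be a finite-dimensional subspace.*

*(i) $\mathcal A(E)$ is a linear space, closed under locally uniform convergence.*

*(ii) Let $V=\sum_{i=1}^l\psi_iv_i$, where the $\psi_i$ are smooth speeds and $v_i\in E^*$. If the flow of $V$ from a compact set $K$ exists up to time $T$, then its time-$T$ mapping is attainable on $K$.*

*(iii) If $1\in\mathcal A(E)$, then $\mathcal A(E)$ is translation invariant, and every speed is a locally uniform limit of smooth speeds.*

*Proof* (i) Closedness is immediate, and scalars can be absorbed into $v$. For a sum, compose the two mappings of Definition 3.5, the second being chosen on a compact neighbourhood of $K$.

(ii) Let $K_1$ be a compact neighbourhood of the trajectories. By composition, for all small $\delta$ there is an attainable mapping on $K_1$ within $\varepsilon\delta$ of $I+\delta V$. Take $\delta=T/k$ and iterate it $k$ times. This is Euler's method with local error $O(\varepsilon\delta+\delta^2)$. By the discrete Gronwall inequality, for small $\varepsilon$ and $\delta$ the iterates stay in $K_1$ and the global error is $O(\varepsilon+\delta)$.

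(iii) By (ii), all translations of $E^*$ are attainable. Conjugating $Q$ in Definition 3.5 by a translation shows that translates of speeds are speeds. The convolution of a speed with a smooth compactly supported function is a locally uniform limit of linear combinations of translates, so it is a speed. □

In Lemmas 4.4–4.6, $E$ is finite dimensional and $E'=\ker a$ is a hyperplane of $E$. The next lemma turns a displacement along $a$ into a speed on $E'$.

**Lemma 4.4** *Let $q\in C(E'^*)$. Suppose that for every compact $K\subset E'^*$ and every $\varepsilon>0$ there is $\gamma>0$ with the following property. For every $\beta>0$, there are an attainable $Q:K\to E^*$ and a function $\tilde q:K\to\mathbb R$ such that*

$$|\tilde q(\eta)-q(\eta)|\le\varepsilon,\qquad|Q\eta-\sigma(\eta)-\gamma\tilde q(\eta)a|\le\beta,\qquad\eta\in K.$$

*Then $q\in\mathcal A(E')$.*

*Proof* Fix $K$, $\varepsilon$ and the corresponding $\gamma$. Given $v'\in E'^*$, choose $v\in E^*$ with $\pi v=v'$. For small $\delta$, take $\beta=\delta^2$ and $w=a-(\delta/\gamma)v$. Apply $Q$, project onto $\ker w\subset E$, and then project onto $E'$. The resulting attainable mapping is

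$$\eta\mapsto\pi Q\eta-\frac\delta\gamma\,t_E(Q\eta,w,0)\,v'.$$

Here $\pi Q\eta=\eta+O(\delta^2)$. Also $t_E(\sigma(\eta)+sa,a,0)=-s$, and the functions $\tilde q$ are uniformly bounded. Uniform continuity of $t_E$ on compact sets therefore gives $t_E(Q\eta,w,0)=-\gamma\tilde q(\eta)+o(1)$, uniformly on $K$.

Our mapping thus differs from $\eta+\delta q(\eta)v'$ by at most $(\varepsilon|v'|+o(1))\delta$. Since $\varepsilon$ is arbitrary, $q$ is a speed. □

**Lemma 4.5** *(i) For every hyperplane $E'$ of $E$, we have $1\in\mathcal A(E')$.*

*(ii) If $\dim E\ge2$ and $g|_E$ is not quadratic, then $\mathcal A(E')$ contains a nonconstant function for some hyperplane $E'$.*

*Proof* Identify $E^*$ linearly with $E'^*\times\mathbb R$ so that $\pi(\eta,s)=\eta$ and $a=(0,1)$. Let $s_b(\eta)$ be the solution of $\partial_sf_E(\eta,s)=b$. Then $\sigma(\eta)=(\eta,s_0(\eta))$.

The projection onto $\{\langle a,\cdot\rangle=b\}$ sends $\sigma(\eta)$ to $(\eta,s_b(\eta))$. By Lemmas 4.1(iii) and 4.4,

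$$s_b-s_0\in\mathcal A(E'),\qquad b\in\mathbb R.\tag{6}$$

The function $\Phi(\eta,b)=\max_s\{bs-f_E(\eta,s)\}$ is concave in $\eta$, and $\partial_b\Phi(\eta,b)=s_b(\eta)$.

(i) For $B>0$, Riemann sums and (6) show that

$$q_B=\int_0^B(s_b-s_0)\,db=\Phi(\cdot,B)-\Phi(\cdot,0)-Bs_0$$

is a nonnegative speed. Since $s_b(0)\to\infty$ as $b\to\infty$, we have $q_B(0)/B\to\infty$. Consequently, $q_B/q_B(0)$ differs from the concave function $c_B=\Phi(\cdot,B)/q_B(0)$ by a term that tends to $0$ locally uniformly.

In particular, $c_B(0)\to1$, and $c_B\ge-o(1)$ on each compact set. For fixed $T>1$, concavity gives

$$c_B(\eta)\ge(1-T^{-1})c_B(0)+T^{-1}c_B(T\eta),\qquad c_B(\eta)\le2c_B(0)-c_B(-\eta).$$

Letting $B\to\infty$ and then $T\to\infty$, we see that $c_B\to1$ locally uniformly. Hence $1\in\mathcal A(E')$.

(ii) Suppose that all the functions (6) are constant, for every $a\neq0$. Then $\Phi(\cdot,b)$ differs from $\Phi(\cdot,0)+bs_0$ by a constant. Dividing by $|b|$ and letting $b\to\pm\infty$ shows that $s_0$ and $-s_0$ are concave. Thus $s_0$ is affine, and so is every $s_b$.

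The graph of $s_b$ is the image of $\{x\in E:\langle a,x\rangle=b\}$ under $\nabla(g|_E)$. This homeomorphism therefore maps affine hyperplanes onto affine hyperplanes. Taking intersections, it maps lines onto lines. By Lemma 2.3(ii) it is affine, so $g|_E$ is quadratic. □

**Lemma 4.6** *Suppose that $1\in\mathcal A(E)$. Then $\mathcal A(E')$ contains every continuous function that takes equal values at any two points not separated by $\{\psi\circ\sigma:\psi\in\mathcal A(E)\}$.*

*Proof* Let $\psi$ be a smooth speed on $E$, let $K\subset E'^*$ be compact, and let $\varepsilon>0$. For small $\gamma$, the time-$\gamma$ mapping of the field $\psi a$ sends $\sigma(\eta)$, $\eta\in K$, to

$$\sigma(\eta)+\gamma p(\eta)a,\qquad\text{where }|p-\psi\circ\sigma|\le\varepsilon.$$

Projection onto $\{x\in E:\langle a,x\rangle\ge0\}$ then replaces $p$ by $p_+$. Both mappings are attainable, so Lemma 4.4 gives $(\psi\circ\sigma)_+\in\mathcal A(E')$. By Lemma 4.3, this holds for every speed $\psi$.

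Apply this to the speeds $\pm(\psi-c)$, $c\in\mathbb R$. Taking linear combinations and limits, we find that every continuous function of $\psi\circ\sigma$ belongs to $\mathcal A(E')$. In particular, $e^{\psi\circ\sigma}\in\mathcal A(E')$, and Lemma 2.3(i) applies. □

The next lemma uses periodic speeds as a ratchet. A very small push moves a point past a zero of the speed, and the flow then carries it almost to the next zero.

**Lemma 4.7** *Let $E\ne\mathcal X$ be finite dimensional and let $\lambda$ be a nonzero linear functional on $E^*$. Suppose that $\kappa\circ\lambda\in\mathcal A(E)$ for every continuous $1$-periodic function $\kappa$. If $\lambda(a)=1$ and $E'=\ker a$, then $\mathcal A(E')=C(E'^*)$.*

*Proof* Fix $b\in\mathbb R$ and $w\in E^*$ with $\lambda(w)=1$. Put

$$\ell(\theta)=\langle w,\nabla f_E(\theta)\rangle,\qquad u=\ell\circ\sigma.$$

We first verify the hypothesis of Lemma 4.4 for $q=(b-u)_+$.

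Let $K\subset E'^*$ be compact and $\varepsilon>0$. Choose a positive integer $J\ge\max_K(b-u)/\varepsilon$, and put $b_j=b-j\varepsilon$ for $j=1,\dots,J$. Choose a positive integer $\nu$ so large that, with $R=((J+1)|a|+1)/\nu$,

$$|\ell(\theta)-u(\eta)|<\varepsilon\quad\text{whenever }\eta\in K\text{ and }|\theta-\sigma(\eta)|\le R.\tag{7}$$

Set $\gamma=1/(\varepsilon\nu)$, and let $\widetilde K$ be the closed $R$-neighbourhood of $\sigma(K)$.

Let $0<\beta\le1/\nu$. Lemma 4.1(ii) provides attainable *pushes* $D_j\theta=\theta+r_j(\theta)w$, where $r_j\ge0$ is positive exactly on $\{\ell<b_j\}$. We choose them so that

$$r_j\le1/\nu,\qquad J\,r_j\,|w-a|\le\beta\qquad\text{on }\widetilde K.$$

By compactness, there is $\tau\in(0,1/(2\nu))$ such that $r_j\ge2\tau$ on $\widetilde K\cap\{\ell\le b_j-\varepsilon\}$ for every $j$.

Let $\Psi$ be the time-$T$ mapping of the field $\sin^2(\pi\nu\lambda(\theta))\,a$, where $\pi$ in the sine is the usual constant. It is attainable and moves points forward along $a$. On $c=\lambda(\theta)$ it acts by an increasing function that fixes every $k/\nu$, $k\in\mathbb Z$. Choose $T$ so large that this function sends $k/\nu+\tau$ to at least $(k+1)/\nu-\tau$. Define

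$$Q=\Psi D_J\cdots\Psi D_1\sigma .$$

As long as the pushes are applied at points of $\widetilde K$, the value $c$ never decreases, and the following statements hold for every integer $k$.

(a) If $c\le k/\nu$ before $\Psi D_j$, then $c\le(k+1)/\nu$ afterwards. If the push is zero, then $c\le k/\nu$ afterwards.

(b) If $c\ge k/\nu-\tau$ before $\Psi D_j$ and the push has $r_j\ge2\tau$, then $c\ge(k+1)/\nu-\tau$ afterwards.

Write each push as $r_ja+r_j(w-a)$, and note that $\lambda(w-a)=0$. By (a) and induction, the current point always has the form

$$\sigma(\eta)+\Delta a+z,\qquad0\le\Delta\le(J+1)/\nu,\quad|z|\le\beta,$$

where $\Delta$ is the increase of $c$ so far. The point therefore stays in $\widetilde K$, and (7) applies to it.

Put $y=(b-u(\eta))/\varepsilon$. By (7), the $j$th push is zero if $j\ge y+1$, and it has $r_j\ge2\tau$ if $j\le y-2$. Hence at most $y_++1$ pushes are nonzero, and at least $y_+-3$ have $r_j\ge2\tau$. By (a) and (b), the final value of $\Delta$ satisfies

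$$y_+-5\le\nu\Delta\le y_++2 .$$

Thus $\tilde q=\Delta/\gamma$ is within $5\varepsilon$ of $q$, and $|Q\eta-\sigma(\eta)-\gamma\tilde q(\eta)a|\le\beta$. Since $\varepsilon$ is arbitrary, Lemma 4.4 gives $(b-u)_+\in\mathcal A(E')$.

As $b$ is arbitrary and $1\in\mathcal A(E')$, every continuous function of $u$ is a speed on $E'$. If $x\in E'$ has coordinate $\eta$, then $u(\eta)=\langle w,x\rangle$. The restrictions $w|_{E'}$ with $\lambda(w)=1$ exhaust $E'^*$. Therefore all the functions $\eta\mapsto e^{\langle v,x\rangle}$, $v\in E'^*$, are speeds, and Lemma 2.3(i) completes the proof. □

**Lemma 4.8** *Let $E_0$ be a subspace of finite dimension at least four on which $g$ is not quadratic. Then $E_0$ has a subspace $G$ of codimension three with $\mathcal A(G)=C(G^*)$.*

*Proof* By Lemma 4.5, there is a hyperplane $E_1\subset E_0$ such that $\mathcal A(E_1)$ contains $1$ and a nonconstant function. Let

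$$\Lambda=\{y\in E_1^*:\psi(\cdot+y)=\psi\text{ for all }\psi\in\mathcal A(E_1)\}.$$

This is a proper closed subgroup of $E_1^*$. By translation invariance, $\mathcal A(E_1)$ fails to separate $\theta$ and $\theta'$ exactly when $\theta-\theta'\in\Lambda$.

*Case 1: $\Lambda$ contains no line.* Then $\Lambda$ is countable. Choose a hyperplane $E_2\subset E_1$ containing none of the points whose coordinates lie in $\Lambda\setminus\{0\}$. By Lemma 4.6, $\psi\circ\sigma\in\mathcal A(E_2)$ for all $\psi\in\mathcal A(E_1)$.

If $y$ is a common period of $\mathcal A(E_2)$, then $\psi(\sigma(y))=\psi(0)$ for all these $\psi$. Hence $\sigma(y)\in\Lambda$, and the choice of $E_2$ gives $y=0$. The space $\mathcal A(E_2)$ contains $1$, so it is translation invariant, and therefore it separates points. By Lemma 4.6, any hyperplane $G$ of $E_2$ has the required property.

*Case 2: $\Lambda$ contains a line $\mathbb Ra$.* Let $E_2=\ker a\subset E_1$. Then $\pi\Lambda$ is a proper closed subgroup of $E_2^*$, and $\sigma(\eta)-\sigma(\eta')\in\Lambda$ exactly when $\eta-\eta'\in\pi\Lambda$.

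By Lemma 2.3(iii), $\pi\Lambda\subset\lambda^{-1}(\mathbb Z)$ for some nonzero linear functional $\lambda$. Lemma 4.6 shows that $\kappa\circ\lambda\in\mathcal A(E_2)$ for every continuous $1$-periodic $\kappa$. Lemma 4.7, applied to $E_2$, now provides $G$. □

We can now prove the main results.

**Theorem 4.9** *Let Assumption 3.1 hold. Suppose that $g$ is not quadratic and that $\dim\mathcal X\ge2n+3$, where $n\ge1$. If $E$ is an $n$-dimensional subspace, then every continuous mapping from a compact subset of $E$ into $E$ is attainable.*

*Proof* If $g$ were quadratic on every two-dimensional subspace, it would satisfy the parallelogram law and be quadratic on $\mathcal X$. Hence it is not quadratic on some subspace of dimension $2n+3$. Lemma 4.8 gives a subspace $G$ of dimension $2n$ with $\mathcal A(G)=C(G^*)$.

Fix an $n$-dimensional subspace $G_0\subset G$. By Lemma 4.2, there are attainable homeomorphisms $h:E\to G_0$ and $h':G_0\to E$. Since any mapping $F$ as in the theorem factors as $F=h'(h'^{-1}Fh^{-1})h$, it suffices to treat $E=G_0$. By uniform approximation, we may assume that $F$ is a polynomial mapping of $Y=G_0^*$ in coordinates.

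Identify $G^*$ linearly with $Y\times Y$ so that $\Pi_{G_0}$ is $(\eta,\zeta)\mapsto\eta$. By Lemma 4.3(ii), the flows of the fields

$$(0,F(\eta)-\zeta)\qquad\text{and}\qquad(\zeta-\eta,0)$$

are attainable. As time tends to infinity, they converge locally uniformly to

$$(\eta,\zeta)\mapsto(\eta,F(\eta))\qquad\text{and}\qquad(\eta,\zeta)\mapsto(\zeta,\zeta).$$

Applying these two mappings and then $\Pi_{G_0}$ sends the point of $G_0$ with coordinate $\eta$ to the point with coordinate $F(\eta)$. □

**Theorem 4.10** *Under Assumption 3.1, the following statements are equivalent.*

*(i) For every compact $K\subset\mathcal X$, every continuous $F:K\to\mathcal X$ and every $\varepsilon>0$, there are closed half-spaces $H_1,\dots,H_m$ such that*

$$\sup_{x\in K}\|\Pi_{H_m}\cdots\Pi_{H_1}x-Fx\|<\varepsilon .$$

*(ii) The space $\mathcal X$ is infinite dimensional and $g$ is not quadratic.*

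*If $g$ is quadratic, all Bregman projections are nonexpansive for the equivalent Hilbert norm $\sqrt{2g}$.*

*Proof* Assume (ii). Choose $r>0$ such that $\|Fx-Fy\|<\varepsilon/2$ whenever $x,y\in K$ and $\|x-y\|<3r$. Let $x_1,\dots,x_l$ be a net in $K$ of mesh less than $r$. Let $E$ be a nonzero finite-dimensional subspace containing all $x_i$ and $Fx_i$.

We have $P_g(\Pi_Ex,x)\le\min_iP_g(x_i,x)$ and $\rho(\Pi_Ex)\le\rho(x)$. By Definition 2.1(iii), a sufficiently fine net therefore ensures that $\|\Pi_Ex-x\|<r$ on $K$. On $\Pi_E(K)$, define

$$\widetilde Fy=\frac{\sum_i(2r-\|y-x_i\|)_+Fx_i}{\sum_i(2r-\|y-x_i\|)_+}.$$

For $y=\Pi_Ex$, the denominator is positive, and only indices with $\|x-x_i\|<3r$ contribute. Thus $\|\widetilde F\Pi_Ex-Fx\|<\varepsilon/2$ on $K$. The mapping $\widetilde F\Pi_E$ is attainable by Lemma 4.1(i) and Theorem 4.9. This proves (i).

Suppose next that $g$ is quadratic. Continuity and coercivity show that $\sqrt{2g}$ is an equivalent Hilbert norm, and $P_g(x,y)=g(x-y)$. Bregman projections are then nearest point projections for this norm, so they are nonexpansive. Hence $x\mapsto2x$ is not attainable.

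Finally, suppose that $\mathcal X$ is finite dimensional. For $0\le\mu<1$, the mappings $\xi\mapsto\xi+\mu\,t(\xi,a,b)_+a$ form an isotopy of homeomorphisms starting at the identity. Letting $\mu\to1$ shows that every sweep is a locally uniform limit of orientation-preserving homeomorphisms. On a ball centred at $0$, such a homeomorphism has Brouwer degree $0$ or $1$ at $0$ whenever the degree is defined. Every mapping close to a reflection in a hyperplane through $0$ has degree $-1$ there. Hence (i) fails. □

**Corollary 4.11** *Let $\mathcal X$ be infinite dimensional, uniformly convex and uniformly smooth, and let $g=\frac1p\|\cdot\|^p$ with $p>1$. Then Theorem 4.10(i) holds unless $p=2$ and $\mathcal X$ is a Hilbert space.*

*Proof* This kernel is admissible [24]. It is quadratic exactly when $p=2$ and the norm satisfies the parallelogram law. □

## 5 Application

In this section, Assumption 3.1 holds, $\mathcal X$ is infinite dimensional, and $g$ is not quadratic. We first show that inequality (3), which refers to a point of the set, has no nontrivial lower semicontinuous counterpart for arbitrary pairs of points.

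**Corollary 5.1** *Let $d:\mathcal X\times\mathcal X\to\mathbb R$ be lower semicontinuous. Suppose that $d(\Pi_Hx,\Pi_Hy)\le d(x,y)$ for all $x,y$ and all closed half-spaces $H$. Then $d$ is constant off the diagonal. In particular, no norm-continuous metric has this property.*

*Proof* Let $x\ne y$ and $x'\ne y'$. By Theorem 4.10, there are sweeps $S_k$ with $S_kx\to x'$ and $S_ky\to y'$. Hence $d(x',y')\le d(x,y)$. Exchanging the two pairs gives equality. □

We now return to problem (2). Take $T_i=I$ and $N_i=0$, and let $M_i$ be the normal cone operator of $C_i$, whose resolvent is $\Pi_{C_i}$. Without its stopping test, Algorithm 3.2 of [21] becomes the following scheme.

**Algorithm 5.2** Inertial Halpern-type method for convex constraints

**Initialization:** Choose $x_0,x_1\in\mathcal X$. For $k\ge1$, let $\alpha_k,\tau_k\in[0,1]$, and let $\beta_{k,0},\dots,\beta_{k,m}$ be positive weights with sum $1$.

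**Step 1:** $w_k=\nabla g^*\big(\nabla g(x_k)+\tau_k(\nabla g(x_k)-\nabla g(x_{k-1}))\big)$.

**Step 2:** $u_k=\nabla g^*\big(\beta_{k,0}\nabla g(w_k)+\sum_{i=1}^m\beta_{k,i}\nabla g(\Pi_{C_i}w_k)\big)$.

**Step 3:** $x_{k+1}=\nabla g^*\big(\alpha_k\nabla g(x_0)+(1-\alpha_k)\nabla g(u_k)\big)$.

**Theorem 5.3** *Let $K$ be nonempty, compact and convex, let $F:K\to K$ be continuous, and let $\varepsilon\in(0,1)$ and $R>0$. There are half-spaces $C_2,\dots,C_m$, positive weights that are $m$-periodic in $k$, and $\delta>0$ with the following property. Put $C_1=K$. If $\|x_0\|,\|x_1\|\le R$ and*

$$\alpha_k\le\delta,\qquad\tau_kP_g(x_k,x_{k-1})\le\delta\qquad\text{for all }k,\tag{8}$$

*then Algorithm 5.2 satisfies*

$$\|x_{k+m}-F(\Pi_Kx_k)\|<\varepsilon,\qquad k=1,\ 1+m,\ 1+2m,\dots$$

*Proof* By Theorem 4.10, choose the half-spaces so that $\Pi_{C_m}\cdots\Pi_{C_2}$ is within $\varepsilon/2$ of $F$ on $K$. Let $i(k)\in\{1,\dots,m\}$ be congruent to $k$ modulo $m$. For $\delta<1/m$, set $\beta_{k,i(k)}=1-m\delta$ and let all other weights equal $\delta$.

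Let $B$ be a ball containing $\{\|x\|\le R\}$ and the $1$-neighbourhood of $K$. Let $B'$ be a ball containing the $1$-neighbourhoods of $B$ and of all the sets $\Pi_{C_i}\cdots\Pi_{C_1}(B)$.

Suppose that $x_{k-1},x_k\in B'$. By (8), either $\tau_k\le\sqrt\delta$ or $P_g(x_k,x_{k-1})\le\sqrt\delta$. In both cases, $\tau_k\|\nabla g(x_k)-\nabla g(x_{k-1})\|$ tends to $0$ with $\delta$, uniformly. Uniform continuity on bounded sets gives

$$\|x_{k+1}-\Pi_{C_{i(k)}}x_k\|\le\omega(\delta),$$

where $\omega(\delta)\to0$ as $\delta\to0$, independently of $k$ and of the run.

Now let $i(k)=1$, $x_k\in B$ and $x_{k-1}\in B'$. For small $\delta$, uniform continuity of the projections shows that the next $m$ iterates stay within $\varepsilon/2$ of the points $\Pi_{C_i}\cdots\Pi_{C_1}x_k$, $i=1,\dots,m$. Hence they remain in $B'$, the asserted inequality holds at $k$, and $x_{k+m}\in B$. Induction completes the proof. □

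**Remark 5.4** These weights satisfy condition (B2) of [21]. Condition (8) holds for the parameters of that paper whenever its sequences $\{\alpha_k\}$ and $\{\epsilon_k\}$ are bounded by $\delta$.

Given distinct points $p_1,\dots,p_l$ with $l\ge2$, let $K$ be their convex hull. Choose $F$ equal to $p_{j+1}$ near $p_j$, with indices taken modulo $l$. For small $\varepsilon$, every run as in Theorem 5.3 with $x_1$ close to $p_1$ visits the $\varepsilon$-balls around these points in cyclic order forever. It does not converge, even weakly.

## 6 Examples

**Example 6.1** The test problem in [21, Example 6.1] uses $\ell_3$ with $g=\frac12\|\cdot\|_3^2$ and the formulas

$$T_ix=\frac{x}{2i},\qquad N_ix=\frac{2x}i+(1,1,1,0,\dots),\qquad M_ix=\frac{5x}i .$$

The only fixed point of $T_i$ is $0$, and $(N_i+M_i)0\ne0$. Hence $\Gamma=\emptyset$.

Corollary 4.11 applies to this space and kernel. Let $K=\{se_1:0\le s\le1\}$ and $F(s)=1-|2s-1|$. There is a sweep $S$ such that $\Pi_KS:K\to K$ is as close to $F$ as we wish. The function $F^3(s)-s$ changes sign at $s=2/7$, and $F(2/7)\ne2/7$. Every sufficiently close continuous mapping therefore has a point of period three, and hence points of every period [20]. Thus, in $\ell_3$, one product of projections onto a segment and finitely many half-spaces has periodic orbits of all periods. By [14], this is impossible in a Hilbert space.

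**Example 6.2** On $\ell_2$, let

$$g(x)=\tfrac12\|x\|^2+\mu\log\cosh\langle x,e_1\rangle,\qquad\mu\ge0.$$

This kernel is admissible and strongly convex, and its gradient is weakly sequentially continuous. It therefore satisfies all the conditions imposed on $g$ in [21]. For $\mu=0$, every sweep is nonexpansive. For every $\mu>0$, sweeps approximate all continuous mappings on compact sets, although the kernel has been changed in only one coordinate.

## 7 Conclusion

We proved that, for an admissible kernel on a reflexive Banach space, products of Bregman projections onto half-spaces approximate all continuous mappings on compact sets exactly when the space is infinite dimensional and the kernel is not quadratic. In that case, any property of continuous mappings that holds for these projections, and is preserved by composition and by uniform approximation on compact sets, holds for all continuous mappings. We applied this to the inertial Halpern-type Tseng method without its consistency assumption.

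Our proof gives no bound on the number of half-spaces. In dimension $d<\infty$, it covers subspaces of dimension at most $(d-3)/2$. Theorem 5.3 uses weights that depend on $k$, and makes no claim about constant weights.
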